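# A sharp convergence barrier for sliding-window methods that extend conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited-memory secant methods and nonlinear conjugate gradient (CG) methods keep the last $m$ steps and gradient differences. With exact line searches, many of them reproduce linear CG on quadratics. We study the class of all exact-line-search methods with these two properties. Their rules may depend arbitrarily on function values and on inner products inside the present and past windows, but not on the dimension.

For even $m$, we determine the best worst-case asymptotic convergence factor in this class on smooth strongly convex functions with condition number $\kappa$. It is the number $\rho$ for which the matrix $(\rho^{|i-j|})$ of order $m+1$ has condition number $\kappa$. For every $m$, the best factor satisfies $1/(1-\rho)=\Theta(\kappa/m+\sqrt\kappa)$. The lower bound holds for all the methods on one function, in a sufficiently high finite dimension, whose Hessian is arbitrarily close to a constant matrix. A resetting rule gives the upper bound.

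We also give a secant method outside the class that stores two points and is never reset. It reproduces CG on quadratics and converges locally, at a minimizer with positive definite Hessian, with factor at most $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{1/4}$.

**Keywords:** large-scale optimization, limited memory, multipoint symmetric secant methods, conjugate gradients, resetting, rate of convergence, lower bounds.

## 1 Introduction

This paper concerns the final phase of limited-memory methods for the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega, \tag{1}$$

where $f$ is smooth and $\Omega\subset\mathbb R^n$ is a box. Under nondegeneracy, an active-set method eventually stops changing faces (see [3, Theorem 2.2]). Its rate is then the rate of the unconstrained method used inside the last face. That unconstrained method is our subject.

Burdakov, Martínez and Pilotta [3] build it from the multipoint symmetric secant approximation of [2]. They keep a few recent pairs $\{s^i,y^i\}$, discard old pairs, and reset the memory when the face changes. They expect Newton-like directions from the fulfillment of several secant equations, report little sensitivity to the number of pairs, and propose to dispense with resetting. This raises two questions. How much speed can a window of $m$ pairs guarantee? What should be stored if the memory is never reset?

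The usual justification for a small window comes from quadratics. With exact line searches, limited-memory BFGS [15, 19] and the standard nonlinear CG formulas [10] generate the iterates of linear CG. The same is true of the approximation in [3] when it retains the last two pairs. On a quadratic with condition number $\kappa$, these methods therefore need $O(\sqrt\kappa)$ iterations per digit. Since a smooth function is almost quadratic near its minimizer, one may hope that a good update, scaling or restart test keeps this rate locally.

We show that no such choice exists when $m\ll\sqrt\kappa$. We consider every method with exact line searches that has a sliding window of $m$ pairs, has dimension-independent rules, and coincides with CG on all strictly convex quadratics. We determine the best asymptotic factor in this class, exactly for even $m$ and up to one pair of memory for odd $m$. The corresponding number of iterations per digit is of order $\kappa/m+\sqrt\kappa$ for large $\kappa$. In the worst-case examples, every number that the method observes, from the first iteration on, is also observed in a true CG run on some quadratic. In particular, all the secant equations in the window are compatible with symmetry.

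Slow convergence of particular methods has a long history. Crowder and Wolfe [5] and Powell [20] showed that CG can converge only linearly on a quadratic when its first direction is wrong. Nemirovski and Yudin [18] and Das Gupta et al. [6] gave unfavorable nonquadratic examples for classical CG formulas. Arjevani and Shamir [1] proved lower bounds for methods whose coefficients do not react to the observed data. For windowed Anderson acceleration, Garner, Lerman and Zhang [8] obtained upper bounds on symmetric problems.

The closest work is that of Kuruzov, Dorofeev and Gasnikov [16]. For memories with a bounded window, they construct one smooth strongly convex function on which all exact subspace minimization methods using that memory follow the same nonaccelerated trajectory. Our lower bound allows arbitrary rules for the direction, including quasi-Newton updates and adaptive restarts. It holds for arbitrarily small perturbations of a quadratic, and for even $m$ its constant is attained.

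Methods with other kinds of memory can combine CG with accelerated rates; see [18] and Karimi and Vavasis [13]. We add a local method that needs no resetting, iteration counter or curvature bounds. Its analysis rests on a one-step inequality that holds for arbitrary contents of the memory.

Section 2 defines the class and states the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 presents the method without resetting, and Section 6 contains the conclusions.

## 2 Algorithmic model and main result

For $\kappa>1$, let $\mathcal F_\kappa$ be the set of functions $f:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, that have a locally Lipschitz Hessian satisfying $I\preceq\nabla^2f\preceq\kappa I$. The minimizer is denoted by $x^*$. Norms are Euclidean or spectral. We write

$$g^k=\nabla f(x^k),\qquad s^k=x^{k+1}-x^k,\qquad y^k=g^{k+1}-g^k .$$

Given $m\ge1$, the *window* at iteration $k$ is the list

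$$W_k=(g^{k-m},\dots,g^k,\ s^{k-m},\dots,s^{k-1}),$$

with negative indices omitted. It is equivalent to the current gradient together with the last $m$ pairs.

**Algorithm 2.1.** Given $x^0$, repeat the following steps for $k=0,1,\dots$

**Step 1.** Stop if $g^k=0$. Otherwise append $f(x^k)$ and the Gram matrix of $W_k$ to the *record*.

**Step 2.** From the record, compute the coefficients of a linear combination $d^k$ of the vectors in $W_k$.

**Step 3.** Let $x^{k+1}$ minimize $f$ on $x^k+\mathbb R d^k$.

Let $\mathcal M_m$ be the class of instances of Algorithm 2.1 with the following properties.

- **P1.** The rule in Step 2 is the same for all $f$ and all $n$. It is otherwise arbitrary, and it may also use the value $f(x^*)$.
- **P2.** On every strictly convex quadratic and from every $x^0$, the iterates are those of linear CG.

The rule need not be continuous, and the storage of scalars is unlimited. Restart tests that never fire on quadratics, such as Powell's orthogonality test [21], are allowed.

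Let us check that the approximation of [3] gives members of $\mathcal M_m$ for $m\ge2$. Suppose that $S$ and $Y$ contain pairs from the window, including the latest two as soon as they exist. On a quadratic, the symmetric matrix $B$ in [3, (26)] satisfies $BS=Y$ and $\Pi B\Pi=\gamma\Pi$, where $\Pi$ projects onto the orthogonal complement of the range of $S$.

Along a CG run, $\Pi g^k=g^k$ and $\Pi g^{k-1}=0$. The next CG direction $d=-g^k+\beta s^{k-1}$ satisfies $S^TBd=Y^Td=0$. Hence $Bd=\Pi Bd=(\beta-\gamma)g^k$, and $B^{-1}g^k$ is parallel to $d$ whenever $B$ is nonsingular. If the CG direction is used for singular $B$, then P1 and P2 hold for any choice of $\gamma>0$ based on the record.

The *factor* of a run is $\limsup_k\|x^k-x^*\|^{1/k}$, taken to be zero if the run stops. Define

$$R_m(\kappa)=\inf_{\text{methods in }\mathcal M_m}\ \ \sup_{f\in\mathcal F_\kappa,\ x^0}\ \ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k}.$$

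We express this number through the Kac–Murdock–Szegő matrix [12]

$$K_m(\rho)=(\rho^{|i-j|})_{i,j=0}^m,\qquad 0<\rho<1 .$$

This matrix is positive definite. The matrix $(1-\rho^2)K_m(\rho)^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. Row sums show that, for every $m$,

$$\|K_m(\rho)\|\le\frac{1+\rho}{1-\rho},\qquad \|K_m(\rho)^{-1}\|\le\frac{1+\rho}{1-\rho}. \tag{2}$$

Conjugation by $\operatorname{diag}((-1)^i)$ makes the inverse entrywise nonnegative. The nonzero entries of this matrix and the off-diagonal entries of $K_m(\rho)$ increase with $\rho$. By the Perron–Frobenius theorem, $\operatorname{cond}K_m(\rho)$ increases strictly from $1$ to $\infty$. Let $r_m(\kappa)\in(0,1)$ be the solution of

$$\operatorname{cond}K_m\bigl(r_m(\kappa)\bigr)=\kappa .$$

**Theorem 2.1.** *Let $\kappa>1$. If $m$ is even, then $R_m(\kappa)=r_m(\kappa)$. If $m$ is odd, then $r_{m+1}(\kappa)\le R_m(\kappa)\le r_m(\kappa)$. For every $m\ge1$,*

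$$\frac14\Bigl(\frac{\kappa}{m+2}+\sqrt\kappa\Bigr)\le\frac1{1-R_m(\kappa)}\le\frac{\kappa}{m+1}+\sqrt\kappa. \tag{3}$$

**Proof.** The first two assertions follow from Theorems 3.1 and 4.1 below and from $\mathcal M_m\subset\mathcal M_{m+1}$.

For (3), put $\rho=r_m(\kappa)$, $\delta=1-\rho$ and $K=K_m(\rho)$. From (2) and $\|K\|\le m+1$ we get $\kappa\le4/\delta^2$ and $\kappa\le2(m+1)/\delta$. Thus $1/\delta\ge\frac14(\kappa/(m+1)+\sqrt\kappa)$. Applied to $m$ or $m+1$, this gives the left inequality.

A principal submatrix of order two gives $\|K^{-1}\|\ge1/\delta$. Every row sum of $K$ is at least

$$\frac{1-\rho^{m+1}}{\delta}\ge\frac{m+1}{1+(m+1)\delta},$$

and so is $\|K\|$. Hence $\delta^{-2}\le\kappa\delta^{-1}/(m+1)+\kappa$, which gives the right inequality. ∎

The number $r_1(\kappa)=(\kappa-1)/(\kappa+1)$ is the steepest descent factor. As $\rho\to1$, the matrix $(1-\rho^2)K_m(\rho)^{-1}$ tends to the Laplacian of a path. Therefore, for fixed $m$,

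$$1-r_m(\kappa)\sim\frac{2(m+1)}{\kappa}\cos^2\frac{\pi}{2m+2}\qquad(\kappa\to\infty).$$

By (3), a factor $1-\Omega(1/\sqrt\kappa)$ is possible in $\mathcal M_m$ if and only if $m=\Omega(\sqrt\kappa)$.

## 3 Slow sequences that look like conjugate gradient runs

We prescribe a trajectory and then fit a function to it, as is customary for quasi-Newton counterexamples (see [17] and its references). The first lemma describes trajectories that every method in $\mathcal M_m$ must follow. The device of comparing a recurrence with exact CG for another matrix is known from Greenbaum's rounding error analysis [9].

**Lemma 3.1.** *Let $0=P_{-1}<P_0<P_1<\cdots$ and $\Delta_k>0$. Let $p^{-1}=0$, and let the vectors $p^k$ satisfy*

$$\langle p^i,p^j\rangle=P_{\min\{i,j\}}\qquad\text{for }|i-j|\le m+1. \tag{4}$$

*Suppose that $f\in\mathcal F_\kappa$ has minimum value zero and that the points $x^k$ satisfy*

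$$g^k=\frac{p^k-p^{k-1}}{P_k-P_{k-1}},\qquad s^k=-\Delta_kp^k,\qquad 2f(x^k)=\sum_{j\ge k}\Delta_j . \tag{5}$$

*Then every method in $\mathcal M_m$ started at $x^0$ generates $\{x^k\}$.*

**Proof.** Relation (4) and the first two formulas in (5) give $\|g^k\|^2=1/(P_k-P_{k-1})$ and $\langle g^i,g^j\rangle=0$ for $0<|i-j|\le m$. For $-m\le i-j\le m+1$, they also give

$$\langle g^i,s^j\rangle=\begin{cases}-\Delta_j,& i\le j,\\ 0,& i>j.\end{cases} \tag{6}$$

Assume that the method has generated $x^0,\dots,x^k$. Choose $\tilde p^0,\dots,\tilde p^k\in\mathbb R^{k+1}$ with orthogonal increments so that (4) holds for *all* $i,j\le k$. Put $\tilde\Delta_j=\Delta_j$ for $j<k$ and $\tilde\Delta_k=2f(x^k)$. Define $\tilde g^j$ and $\tilde s^j$ for $j\le k$ as in (5), and set $\tilde g^{k+1}=0$.

For these vectors (6) holds for all indices. Consequently, the square matrices $\tilde S$ and $\tilde Y$ of steps and gradient differences satisfy $\tilde S^T\tilde Y=\operatorname{diag}(\tilde\Delta_j)$. Thus $\tilde A=\tilde Y\tilde S^{-1}$ is symmetric and positive definite.

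At the points $\tilde x^j=-\sum_{i=j}^k\tilde s^i$, the quadratic $\frac12\langle x,\tilde Ax\rangle$ has gradients $\tilde g^j$ and values $f(x^j)$. These points are its CG iterates, since the line searches are exact by (6) and

$$\tilde p^j=\tilde p^{j-1}+\tilde g^j/\|\tilde g^j\|^2 \tag{7}$$

is the Fletcher–Reeves recurrence.

The two runs have the same record up to iteration $k$, so the method chooses the same coefficients in both. By P2, $\tilde d^k=c\tilde p^k$ for some $c\ne0$. By (7), $d^k-cp^k$ and $\tilde d^k-c\tilde p^k$ are the same linear combination of their respective windows. The Gram matrices of these windows agree, so $d^k=cp^k$. Finally, $\langle g^{k+1},s^k\rangle=0$ and strict convexity show that the line search returns $x^{k+1}$. ∎

In a true CG run, (4) holds for all pairs of indices. A window checks only a band. For stationary sequences this band fixes finitely many moments of a spectral measure, so the measure can be replaced by a Gauss quadrature rule.

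Let $e_-(\rho)$ and $e_+(\rho)$ be the extreme eigenvalues of $K_m(\rho)^{-1}$, and put

$$\lambda(\rho)=\sqrt{e_-(\rho)e_+(\rho)/\kappa}.$$

This function is continuous and tends to $\kappa^{-1/2}$ as $\rho\to0$. For $\rho<r_m(\kappa)$, the spectrum of $K_m(\rho)^{-1}/\lambda(\rho)$ lies in $(1,\kappa)$.

**Lemma 3.2.** *Let $m\ge2$ be even, $0<\rho_0<\bar\rho<r_m(\kappa)$ and $M\ge2$. There are $\sigma>0$ and a compact interval $J\subset(1,\kappa)$ with the following property. For each $\rho\in[\rho_0,\bar\rho]$, there are a symmetric matrix $A$ with spectrum in $J$ and unit vectors $v^k$, $k\in\mathbb Z$, such that*

$$\langle v^i,v^j\rangle=\rho^{|i-j|}\qquad\text{for }|i-j|\le m+1, \tag{8}$$

$$\lambda(\rho)Av^k=\frac{(1+\rho^2)v^k-\rho v^{k-1}-\rho v^{k+1}}{1-\rho^2}, \tag{9}$$

*and the Gram matrix of any $M$ consecutive vectors $v^k$ is at least $\sigma I$.*

**Proof.** Put $e(\omega)=(1-2\rho\cos\omega+\rho^2)/(1-\rho^2)$ and $\nu=m/2+1$. The Poisson measure $d\omega/(\pi e(\omega))$ on $(0,\pi)$ has cosine moments $\rho^i$, $i\ge0$. It follows that

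$$\cos\nu\omega-\rho\cos(\nu-1)\omega \tag{10}$$

is orthogonal to $\cos i\omega$ for $0\le i<\nu$. Its zeros $\omega_j$ are therefore the nodes of the $\nu$-point Gauss rule in the variable $\cos\omega$. With the positive Gauss weights $w_j$,

$$\sum_jw_j\cos i\omega_j=\rho^i,\qquad 0\le i\le m+1. \tag{11}$$

If $\omega$ is a zero of (10), then $(\cos i\omega)_{|i|\le\nu-1}$ is an eigenvector of $K_m(\rho)^{-1}$ with eigenvalue $e(\omega)$. Indeed, the interior rows of the eigenvalue equation hold for every $\omega$, and the first and last rows reduce to the vanishing of (10). Hence $e(\omega_j)/\lambda(\rho)\in(1,\kappa)$.

Now add $M$ equally spaced nodes between the extreme Gauss nodes, each with a small weight $\eta>0$. The Jacobian of (11) with respect to the $\nu$ Gauss nodes and weights is nonsingular, by uniqueness of Hermite interpolation. The implicit function theorem restores (11) through a small change of those nodes and weights.

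The Gauss rule depends continuously on $\rho$. By compactness, one $\eta$ serves for all $\rho\in[\rho_0,\bar\rho]$ and keeps all weights positive. Since $e$ is monotone, we may also assume that all values $e(\omega_j)/\lambda(\rho)$ lie in a fixed compact interval $J\subset(1,\kappa)$.

Assign one copy of $\mathbb R^2$ to each node. On the $j$th copy, let $A$ be multiplication by $e(\omega_j)/\lambda(\rho)$, and let $v^k$ have the component $\sqrt{w_j}(\cos k\omega_j,\sin k\omega_j)$. Then (8) and (9) hold.

For real $\xi_0,\dots,\xi_{M-1}$,

$$\Bigl\|\sum_l\xi_lv^{k+l}\Bigr\|^2=\sum_jw_j\Bigl|\sum_l\xi_l\exp(\mathrm il\omega_j)\Bigr|^2 .$$

A nonzero polynomial of degree less than $M$ cannot vanish at the $M$ added nodes. Their contribution is thus a positive definite form that depends continuously on $\rho$. Compactness gives $\sigma$. ∎

These sequences have an infinite past, whereas a method starts with an empty memory. We shall move slowly from a true CG run to one of them. The next lemma removes the small errors that this causes in (4).

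**Lemma 3.3.** *Let $\bar u^k$, $k\ge0$, be unit vectors such that any $2m+3$ consecutive ones have Gram matrix at least $\sigma I$. For $|i-j|\le m+1$, let $t_{ij}=t_{ji}$ satisfy $t_{ii}=1$ and $|t_{ij}-\langle\bar u^i,\bar u^j\rangle|\le\eta$, with only finitely many of these differences nonzero. If $\eta$ is sufficiently small, there are vectors $u^k=\bar u^k+O(\eta)$ such that*

$$\langle u^i,u^j\rangle=t_{ij}\qquad\text{for }|i-j|\le m+1,$$

*and $u^k=\bar u^k$ for large $k$. The constants depend only on $m$ and $\sigma$.*

**Proof.** Call two distinct indices neighbors if they differ by at most $m+1$. To correct one vector, replace its component in the span of its neighbors by the unique one that gives the prescribed inner products. This is a change of size $O(\eta)$. The orthogonal component has length bounded away from zero, so multiplying it by a suitable factor $1+O(\eta)$ restores the unit norm.

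Perform $m+2$ rounds, correcting one residue class modulo $m+2$ in each. Vectors corrected in the same round are not neighbors. After each round the discrepancies are still $O(\eta)$, and the Gram matrices are at least $(\sigma/2)I$. Each required equality is established when the later of its two v ectors is corrected, and it is not disturbed afterwards. A vector whose equalities already hold is not changed, so each round changes finitely many vectors. ∎

**Theorem 3.1.** *Let $m\ge2$ be even, $\kappa>1$, $0<\bar\rho<r_m(\kappa)$, $\varepsilon>0$ and $T\ge1$. There are a dimension $n$, a symmetric matrix $A$, a function $f=\frac12\langle x,Ax\rangle+\varphi$ in $\mathcal F_\kappa$ and a point $x^0$ with the following properties.*

1. *The function $\varphi$ is $C^\infty$, has compact support, vanishes near $x^*=0$, and satisfies $\|\nabla^2\varphi\|\le\varepsilon$.*
2. *All methods in $\mathcal M_m$ generate the same infinite sequence from $x^0$, and $f(x^{k+1})=\bar\rho^{\,2}f(x^k)$ for large $k$. In particular, the factor is $\bar\rho$.*
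3. *The gradient of $f$ is affine on each segment $\Sigma_k=\{x^k+ts^k:|t|\le T\}$.*

**Proof.** *Constants.* By (2), we can fix $\rho_0\in(0,\bar\rho)$ so that the spectra of $K_j(\rho_0)^{-1}/\lambda(\rho_0)$, for all $j$, lie in one compact subinterval of $(1,\kappa)$. Put

$$c=\frac{\rho_0}{2\kappa},\qquad C=\Bigl(T+\frac1{1-\bar\rho}\Bigr)\max_{[\rho_0,\bar\rho]}\lambda .$$

Choose $M\ge2m+3$ with $C\bar\rho^M\le c/2$, and apply Lemma 3.2.

The construction depends on a large integer $N$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ and are uniform in $k$. No constant below depends on $N$ or on the dimension.

*Directions.* For $k\ge0$, let

$$\tau_k=\min\{k/N,N\},\qquad \rho_k=\rho_0+(\bar\rho-\rho_0)\tau_k/N,\qquad b_0=1,\qquad b_{k+1}=\rho_kb_k .$$

For $l=1,\dots,N$, let $A_l$ and $v_l^k$ be given by Lemma 3.2 with $\rho=\rho_{lN}$.

For $l=0$, put $A_0=K_{2N}(\rho_0)^{-1}/\lambda(\rho_0)$, and let $v_0^0,\dots,v_0^{2N}$ be the columns of $K_{2N}(\rho_0)^{1/2}$. These vectors satisfy (8), the Gram bound with a possibly smaller $\sigma$, and (9) for $0<k<2N$. At $k=0$ they satisfy

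$$\lambda(\rho_0)A_0v_0^0=\frac{v_0^0-\rho_0v_0^1}{1-\rho_0^2}. \tag{12}$$

Let $c_l(k)=\cos(\pi(\tau_k-l)/2)$ if $|\tau_k-l|<1$, and $c_l(k)=0$ otherwise. Then $\sum_lc_l(k)^2=1$. Set

$$A=\bigoplus_{l=0}^NA_l,\qquad \bar u^k=\bigoplus_{l=0}^Nc_l(k)v_l^k .$$

The spectrum of $A$ lies in a compact subinterval of $(1,\kappa)$ that is independent of $N$.

Over a bounded range of indices, at most three blocks contribute. Their weights vary by $O(1/N)$, and their parameters differ from $\rho_k$ by $O(1/N)$. Hence any $M$ consecutive vectors $\bar u^k$ have Gram matrix at least $(\sigma-o(1))I$, and

$$\langle\bar u^i,\bar u^j\rangle=b_j/b_i+o(1)\qquad\text{for }0\le j-i\le m+1 .$$

The error vanishes for $i\ge N^2$. Lemma 3.3 gives vectors $u^k=\bar u^k+o(1)$ for which these inner products equal $b_j/b_i$ exactly. They coincide with $\bar u^k$ for large $k$, and any $M$ consecutive ones have Gram matrix at least $(\sigma/2)I$.

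Define

$$p^k=u^k/b_k,\qquad P_k=b_k^{-2},\qquad \Delta_k=\lambda(\rho_k)b_k^2 .$$

Then (4) holds. Define $g^k$ and $s^k$ by the first two formulas in (5), and put

$$x^k=-\sum_{j\ge k}s^j,\qquad f_k=\tfrac12\sum_{j\ge k}\Delta_j .$$

With $\rho_{-1}=0$, the definitions read

$$g^k=b_k\frac{u^k-\rho_{k-1}u^{k-1}}{1-\rho_{k-1}^2},\qquad s^k=-\lambda(\rho_k)b_ku^k. \tag{13}$$

*Deviation from the quadratic.* Substituting (13) and using (9), or (12) when $k=0$, we obtain $y^k-As^k=o(b_k)$. This difference is zero for large $k$. Since $b_{k+1}\le\bar\rho b_k$, summation from $k$ to infinity gives

$$h^k:=g^k-Ax^k=o(b_k).$$

By (6), $f_{k+1}-f_k=\frac12\langle g^k+g^{k+1},s^k\rangle$. The same trapezoidal identity holds for every quadratic. Therefore the numbers $\varphi_k=f_k-\frac12\langle x^k,Ax^k\rangle$ satisfy

$$\varphi_{k+1}-\varphi_k=\tfrac12\langle h^k+h^{k+1},s^k\rangle,\qquad\varphi_k=o(b_k^2). \tag{14}$$

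Both $h^k$ and $\varphi_k$ vanish for large $k$.

Let $S=[s^k\ s^{k-1}]$ and $Z=[y^k\ y^{k-1}]-AS$, with one column only if $k=0$. By (6), $S^TZ$ is symmetric. With $U=S(S^TS)^{-1}$, the symmetric secant matrix

$$E_k=ZU^T+UZ^T-U(S^TZ)U^T$$

satisfies $E_kS=Z$. The columns of $S$ have lengths comparable to $b_k$ and are uniformly independent, so $\|E_k\|=o(1)$. Put

$$Q_k(x)=\varphi_k+\langle h^k,x-x^k\rangle+\tfrac12\langle x-x^k,E_k(x-x^k)\rangle .$$

By (14), $Q_k$ has value $\varphi_j$ and gradient $h^j$ at $x^j$ whenever $|j-k|\le1$. Consequently, $Q_k$ and $Q_{k+1}$ have the same values and gradients along the whole line containing $\Sigma_k$. Also, $Q_k=0$ for large $k$.

*Separation of the segments.* At $x=x^k+ts^k\in\Sigma_k$ we have $\|x\|\le Cb_k$ and

$$Ax=(1-t)g^k+tg^{k+1}+o(b_k).$$

The two gradients are orthogonal, and both have norm at least $b_{k+1}$. Thus $\|x\|\ge cb_k$ for large $N$. By the choice of $M$, the distance from $\Sigma_i$ to $\Sigma_j$ is at least $cb_i/2$ when $j-i\ge M$.

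If $2\le j-i<M$, the difference of a point of $\Sigma_j$ and a point of $\Sigma_i$ is a combination of $s^i,\dots,s^j$ in which $s^{i+1}$ has coefficient one. Uniform independence bounds its norm below by a constant multiple of $b_i$. Uniform independence also shows that $\Sigma_{k-1}$ and $\Sigma_k$ cross at $x^k$ at an angle bounded away from zero.

*The function.* Choose a sufficiently small constant $\delta>0$. The balls of radius $3\delta b_k$ about the points $x^k$ are then disjoint, and the $k$th ball meets no segment other than $\Sigma_{k-1}$ and $\Sigma_k$. Let $\zeta_k$ be a smooth cutoff supported in this ball and equal to one on the concentric ball of radius $2\delta b_k$.

Obtain $\Sigma_k'$ from $\Sigma_k$ by removing the open balls of radii $\delta b_k$ and $\delta b_{k+1}$ about $x^k$ and $x^{k+1}$. Its distance from all other segments is at least a constant multiple of $b_k$. Let $\psi_k$ be a smooth cutoff that equals one near $\Sigma_k'$ and vanishes near all other segments.

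These cutoffs can be supported in the shell $cb_k/2\le\|x\|\le2Cb_k$, with first and second derivatives of norms $O(b_k^{-1})$ and $O(b_k^{-2})$. For $\psi_k$, take a function of the coordinate along the line times a function of the squared distance to the line. The derivative bounds are then independent of the dimension. Set

$$\Phi=\sum_k\zeta_kQ_k,\qquad \varphi=\Phi+\sum_k\psi_k\,(Q_k-\Phi).$$

Only finitely many terms are nonzero, so $\varphi$ is smooth, has compact support and vanishes near zero.

On the $k$th shell, $Q_k$, $\nabla Q_k$ and $\nabla^2Q_k$ are $o(b_k^2)$, $o(b_k)$ and $o(1)$, respectively. Each point belongs to a bounded number of shells, and their scales are comparable. Hence $\sup\|\nabla^2\varphi\|=o(1)$. For large $N$, property 1 holds and $f\in\mathcal F_\kappa$.

Near $\Sigma_k'$ we have $\varphi=Q_k$. Near any other point of $\Sigma_k$, the function $\Phi$ equals $Q_k$ or $Q_{k+1}$, so $Q_k-\Phi$ and its gradient vanish at that point. Thus $\varphi$ and $Q_k$ have the same values and gradients on all of $\Sigma_k$.

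This proves property 3 and gives $f(x^k)=f_k$ and $\nabla f(x^k)=g^k$. Property 2 now follows from Lemma 3.1, because $\Delta_{k+1}=\bar\rho^{\,2}\Delta_k$ for $k\ge N^2$. ∎

The example has some further consequences.

- It is an instance of (1) with inactive bounds if the box contains all the segments.
- By property 3, Step 3 may be replaced by any one-dimensional search that is exact on quadratics and whose trial points stay in $\Sigma_k$.
- By (6) and the orthogonality of the gradients, exact minimization over $x^k+\operatorname{span}\{g^{k-m+1},\dots,g^k,s^{k-m},\dots,s^{k-1}\}$ generates the same sequence.
- A rule that knows the dimension can restart after that many iterations. To handle such rules, pad $f$ and the comparison quadratics with extra variables to any dimension $n'\ge n$. The proof of Lemma 3.1 then forces the same first $n'$ iterations.

## 4 A resetting rule that attains the bound

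The following method checks orthogonality throughout the window, with a tolerance that tends to zero. Tests of this kind go back to Powell [21], and Hager and Zhang [11] monitor orthogonality against several stored directions.

**Algorithm 4.1.** Given $x^0$, set $k_0=0$. At iteration $k$, stop if $g^k=0$. Otherwise proceed as follows.

**Step 1.** If

$$|\langle g^k,g^i\rangle|+|\langle g^k,x^k-x^i\rangle|\le\|g^k\|^{3/2}\|g^i\| \tag{15}$$

fails for some $i$ with $\max\{k_0,k-m\}\le i<k$, reset the method by setting $k_0=k$.

**Step 2.** If $k=k_0$, set $d^k=-g^k$. Otherwise set

$$d^k=-g^k+\frac{\|g^k\|^2}{\langle s^{k-1},y^{k-1}\rangle}\,s^{k-1}.$$

**Step 3.** Let $x^{k+1}$ minimize $f$ on $x^k+\mathbb Rd^k$.

Between resets this is the Fletcher–Reeves method [7]. On a quadratic the left side of (15) vanishes, so the method belongs to $\mathcal M_m$.

We first show that, under the constraints imposed by the windows, a variable rate of decrease cannot be asymptotically slower than a constant one. We use Kingman's theorem [14]: if each entry of a nonnegative matrix is a log-convex function of some parameters, or is identically zero, then the spectral radius is log-convex.

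**Lemma 4.1.** *Let $\ell\ge m$, $F_0>\dots>F_\ell>0$ and $F_k\le\gamma_k\le\kappa F_k$. Suppose that each principal submatrix of*

$$\bigl(F_{\max\{i,j\}}/\sqrt{\gamma_i\gamma_j}\bigr)_{i,j=0}^{\ell}$$

*on $m+1$ consecutive indices has condition number at most $\kappa'$. Put $q=\ell-m+1$. Then*

$$\operatorname{cond}K_m\bigl((F_\ell/F_0)^{1/(2q)}\bigr)\le\kappa'\kappa^{m/q}.$$

**Proof.** For $a\in\mathbb R^{m+1}$ and $\theta\in(0,\infty)^m$, define a symmetric matrix by

$$G(a,\theta)_{ij}=\exp(a_i+a_j-\theta_{i+1}-\dots-\theta_j),\qquad i\le j .$$

Write $t_i=e^{-\theta_i}$ and $t_0=t_{m+1}=0$. The matrix $G$ is positive definite, and its inverse is tridiagonal with

$$(G^{-1})_{ii}=e^{-2a_i}\Bigl(\frac1{1-t_i^2}+\frac{t_{i+1}^2}{1-t_{i+1}^2}\Bigr),\qquad (G^{-1})_{i-1,i}=-e^{-a_{i-1}-a_i}\frac{t_i}{1-t_i^2}.$$

Conjugation by $\operatorname{diag}((-1)^i)$ removes the minus signs. Expansion in geometric series shows that the nonzero entries of the resulting matrix are log-convex in $(a,\theta)$ and nonincreasing in each $\theta_i$. The same is true of the entries of $G$. Hence $\log\operatorname{cond}G$ is convex in $(a,\theta)$ and nonincreasing in each $\theta_i$.

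The $q$ submatrices in the statement have this form, with parameters taken from the sequences

$$a_k=\tfrac12\log(F_k/\gamma_k),\qquad\theta_k=\tfrac12\log(F_{k-1}/F_k).$$

Average their parameter vectors to obtain $(\bar a,\bar\theta)$. By convexity, $\operatorname{cond}G(\bar a,\bar\theta)\le\kappa'$. Every $\bar\theta_i$ is at most $\theta^*=(2q)^{-1}\log(F_0/F_\ell)$. Raising all of them to $\theta^*$ gives

$$\operatorname{cond}\bigl(DK_m(e^{-\theta^*})D\bigr)\le\kappa',\qquad D=\operatorname{diag}(e^{\bar a_i}).$$

The $a_k$ lie in an interval of length $\frac12\log\kappa$, so any two of the $\bar a_i$ differ by at most $m\log\kappa/(2q)$. Therefore $(\operatorname{cond}D)^2\le\kappa^{m/q}$, and the assertion follows. ∎

**Theorem 4.1.** *For every $m\ge1$, $f\in\mathcal F_\kappa$ and $x^0$, the factor of Algorithm 4.1 is at most $r_m(\kappa)$.*

**Proof.** Assume that the run is infinite, $x^*=0$ and $f(0)=0$. Put $H=\nabla^2f(0)$ and $F_k=2f(x^k)$. Then

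$$\|x^k\|^2\le F_k\le\|g^k\|^2\le\kappa F_k .$$

Exact line searches give

$$\langle g^k,d^k\rangle=-\|g^k\|^2,\qquad \frac{\|d^k\|^2}{\|g^k\|^4}=\sum_{j=k_0}^k\frac1{\|g^j\|^2}\le\frac{k+1}{F_k}. \tag{16}$$

Hence $F_k-F_{k+1}\ge F_k/(\kappa(k+1))$, and $x^k\to0$.

Fix $r\in(r_m(\kappa),1)$ and $\kappa'$ with $\kappa<\kappa'<\operatorname{cond}K_m(r)$. Consider $m+1$ consecutive indices, with no reset at any of them except possibly the first. As the indices tend to infinity, (15) shows that the normalized gradients have Gram matrix $I+o(1)$. For two such indices $i\le j$, Taylor's formula and (15) give

$$\langle g^i,H^{-1}g^j\rangle=\langle x^i,g^j\rangle+o(\|g^i\|\|g^j\|)=F_j+o(\|g^i\|\|g^j\|).$$

Here we used $\|g^j\|\le\sqrt\kappa\,\|g^i\|$. Since $\kappa^{-1}I\preceq H^{-1}\preceq I$, the matrix $(F_{\max\{i,j\}}/(\|g^i\|\|g^j\|))$ on these indices eventually has condition number at most $\kappa'$.

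Lemma 4.1 now gives $F_{k+\ell}\le r^{2(\ell-m+1)}F_k$ on every sufficiently late and sufficiently long stretch without resets. Short stretches and one final step can be absorbed in a constant, since $F_k$ decreases. Thus there is $C\ge1$ such that, for large $k$,

$$F_{k+\ell}\le Cr^{2\ell}F_k\qquad\text{if there is no reset at }k+1,\dots,k+\ell-1. \tag{17}$$

It remains to show that resets do not accumulate the constant $C$. We use the classical argument for $n$-step convergence of restarted CG [4]. Put $\vartheta=r^{2n}/C$. We claim that, after each sufficiently late reset at an index $k$, there is $j\le n$ such that $F_{k+j}\le\vartheta F_k$ and no reset occurs at $k+1,\dots,k+j-1$.

Let $t=\|x^k\|$. On bounded sets, the function $f(t\xi)/t^2$ has gradient $H\xi+O(t)$ and Hessian $H+O(t)$. As long as $i\le n$ and $F_{k+i}>\vartheta F_k$, the vectors $g^{k+i}/t$ and $d^{k+i}/t$ are bounded and bounded away from zero, by (16).

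By induction on $i$, the rescaled points, gradients and directions are then within $O(t)$ of those of linear CG for $\frac12\langle\xi,H\xi\rangle$ started at $x^k/t$. The left side of (15) is $O(t^3)$, while its right side is at least a constant multiple of $t^{5/2}$. So the test is passed and the induction continues. Linear CG reaches zero within $n$ steps, which proves the claim for small $t$.

If the next reset occurs at $k+\ell$, the claim and (17) give

$$F_{k+\ell}\le\vartheta Cr^{2(\ell-j)}F_k\le r^{2\ell}F_k .$$

Multiplying these estimates over complete cycles, and using (17) for the current cycle, yields $F_k=O(r^{2k})$. Finally, let $r$ decrease to $r_m(\kappa)$. ∎

## 5 A secant method without resetting

We now keep, besides $x^k$, a point $z^k$ that averages all earlier iterates. It is updated by minimal residual smoothing [23], and its gradient plays the role of the aggregate in Wolfe's conjugate subgradient method [22]. This long memory, together with gradient differences taken off the search line, places the method outside $\mathcal M_m$.

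As in [2, 3], $\operatorname{sym}(\cdot)$ denotes the symmetric matrix that has the same lower triangle as its argument.

**Algorithm 5.1.** Given $x^0$ and $z^0$ with $f(x^0)\le f(z^0)$, repeat the following steps until $g^k=0$.

**Step 1.** Put $h^k=\nabla f(z^k)$. Let the columns of $S$ be an orthogonal basis of $\operatorname{span}\{g^k,h^k\}$, each of length $\|g^k\|$. For each column $s$ of $S$, let the corresponding column of $Y$ be $\nabla f(x^k+s)-g^k$. Set

$$w=x^k-S\,\operatorname{sym}(S^TY)^{-1}S^Tg^k .$$

**Step 2.** Choose $t\in[0,1]$ to minimize $\|(1-t)h^k+t\nabla f(w)\|$, and set $z^{k+1}=(1-t)z^k+tw$.

**Step 3.** Set $x^{k+1}=w$ if $f(w)\le f(z^{k+1})$. Otherwise set $x^{k+1}=z^{k+1}$.

An iteration requires at most four gradients, two function values and $O(n)$ further operations. Define

$$V_k=\bigl(f(x^k)-f(x^*)\bigr)\,\|\nabla f(z^k)\|^2,\qquad \chi=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

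**Theorem 5.1.** *Let $f$ be $C^2$ near a stationary point $x^*$ whose Hessian is positive definite with condition number at most $\kappa$.*

1. *If $f$ is quadratic and $z^0=x^0$, then $\{x^k\}$ is the CG sequence.*
2. *If $f$ is quadratic, then $V_{k+1}\le\chi V_k$ for every initial pair with $f(x^0)\le f(z^0)$.*
3. *In general, for every such pair sufficiently close to $x^*$, Algorithm 5.1 is well defined. Either it stops at $x^*$, or it converges to $x^*$ with $\limsup V_{k+1}/V_k\le\chi$ and with factor at most $\chi^{1/4}$.*

**Proof.** Assume $x^*=0$ and $f(0)=0$. Multiplying $f$ by a positive constant changes only the common length of the columns of $S$, which affects the estimates below only through constants. We may therefore assume $I\preceq H\preceq\kappa I$, where $H=\nabla^2f(0)$.

On a quadratic, $w$ minimizes $f$ over $x^k+\operatorname{span}\{g^k,h^k\}$. For assertion 1, suppose inductively that $x^k$ is the CG iterate and

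$$h^k=\frac{\sum_{j\le k}g^j/\|g^j\|^2}{\sum_{j\le k}1/\|g^j\|^2}.$$

By (7), this vector is parallel to the CG direction. The set over which $w$ minimizes thus contains the next CG iterate and lies in the next affine Krylov space. Hence $w$ is that iterate. Since $\nabla f(w)\perp h^k$, Step 2 gives the same formula for $h^{k+1}$. The point $z^{k+1}$ lies in the same affine Krylov space, so Step 3 selects $w$.

For assertion 2, put $d=w-x^k$, $\hat g=Hw$, $F=2f(x^k)$ and $\xi=\langle d,Hd\rangle/F$. Then $2f(w)=(1-\xi)F$, and $\hat g$ is orthogonal to $g^k$, $h^k$ and $d$. Therefore

$$\|\hat g\|^2=\langle\hat g,(H-\sqrt\kappa I)d\rangle .$$

For $a\in[1,\kappa]$ we have $(a-\sqrt\kappa)^2\le(\sqrt\kappa-1)^2a\le(\kappa-1)a$. It follows that

$$\|\hat g\|^2\le(\kappa-1)\xi F\le(\kappa-1)\xi\|h^k\|^2,$$

where we used $F\le2f(z^k)\le\|h^k\|^2$. Orthogonality gives $\|h^{k+1}\|^2=\|h^k\|^2\|\hat g\|^2/(\|h^k\|^2+\|\hat g\|^2)$. With $\beta=1+(\kappa-1)\xi\in[1,\kappa]$, we obtain

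$$\frac{f(x^{k+1})}{f(x^k)}\le\frac{\kappa-\beta}{\kappa-1},\qquad \frac{\|h^{k+1}\|^2}{\|h^k\|^2}\le1-\frac1\beta. \tag{18}$$

The product of the right sides is

$$\frac{\kappa+1-\beta-\kappa/\beta}{\kappa-1}\le\frac{(\sqrt\kappa-1)^2}{\kappa-1}=\chi .$$

For assertion 3, let $o(\cdot)$ refer to $(x^k,z^k)\to0$ subject to $f(x^k)\le f(z^k)$. This condition implies $\|x^k\|=O(\|z^k\|)$. We have $\operatorname{sym}(S^TY)=S^THS+o(\|g^k\|^2)$, so Step 1 is well defined. Moreover, $w=\tilde w+o(\|x^k\|)$, where $\tilde w$ minimizes $\frac12\langle x,Hx\rangle$ over the same affine set.

Repeat the preceding argument with $d=\tilde w-x^k$, $\hat g=H\tilde w$ and $F=\langle x^k,Hx^k\rangle$. The three orthogonality relations remain exact, while

$$\begin{aligned}
g^k&=Hx^k+o(\|x^k\|),&\nabla f(w)&=\hat g+o(\|x^k\|),\\
F&\le(1+o(1))\|h^k\|^2,& h^{k+1}&=(1-t)h^k+t\nabla f(w)+o(\|h^k\|).
\end{aligned}$$

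Both inequalities in (18) therefore hold with an additional term $o(1)$. In particular,

$$\|h^{k+1}\|^2\le(1-1/\kappa+o(1))\|h^k\|^2,\qquad V_{k+1}\le(\chi+o(1))V_k .$$

All new points are $O(\|z^k\|)$, and Step 3 preserves $f(x^{k+1})\le f(z^{k+1})$. By the first of these inequalities, a pair started sufficiently close to zero stays close and converges to zero. The second inequality and $\|x^k\|^4=O(V_k)$ complete the proof. ∎

Assertion 3 assumes nothing about the origin of the two points. Any two points of the optimal face of (1) that are close to the solution can be used, in order of their function values. When the reduced Hessian is positive definite, the theorem then applies on that face with its condition number.

## 6 Conclusions

For dimension-independent methods that use exact line searches and reproduce CG on all strictly convex quadratics, a sliding window of $m$ pairs gives the best asymptotic factor $1-1/\Theta(\kappa/m+\sqrt\kappa)$. For even $m$, the exact value is determined by $\operatorname{cond}K_m(\rho)=\kappa$. No update formula, scaling or restart test within the class improves it, even when the Hessian is almost constant. A memory that averages the whole past behaves differently: two stored points give a local factor $1-\Omega(1/\sqrt\kappa)$ without resetting.

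The lower bound is asymptotic. We have not estimated the dimension or the length of the initial phase in Theorem 3.1, and the exact value for odd $m$ remains open. Methods that violate P2 are not covered. These include the trust-region implementation in [3], methods with periodic restarts, and methods that use a given strong convexity constant to leave the CG sequence. Theorem 5.1 is local for nonquadratic functions, and a practical algorithm for (1) based on it would need a globalization strategy and numerical testing.
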